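\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Chow--Rashevskii Theorem for the Exact Controllability of Nonlinear Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact controllability to random targets is characterized for nonlinear stochastic differential equations on a connected manifold. The drift and the noise are random and locally regular. Controls act through fixed vector fields in the drift and, in Stratonovich form, in the diffusion, where each control multiplies one Brownian motion. Their norm is that of $L^1$ in time for the drift and $L^2$ in time for the diffusion. For analytic control fields satisfying a growth condition, and $0<p<1$, all compactly valued targets can be hit with a control norm in $L^p(\Omega)$ if and only if the fields are bracket generating. The same holds for every $p>0$ if the manifold is compact or there is no diffusion control. In particular, two scalar controls can suffice in any dimension. For drift controls on a compact manifold, the sharp integrability in time needed to hit regular targets is also found.
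\end{abstract}

\noindent{\bf Keywords:} Controlled stochastic differential equation, exact controllability, Lie bracket, Chow--Rashevskii theorem, underactuated system.

\medskip

\noindent{\bf AMS subject classification:} 93B05, 93E03, 60H10, 53C17

\section{Introduction}

Fix $T>0$. Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space $(\Omega,\cF,\Pb)$, and write $\mathbb F=\{\cF_t\}_{t\ge0}$ for the augmented filtration that it generates. On a connected smooth manifold $M$ without boundary, of dimension $n\ge1$, we study the controlled stochastic differential equation (SDE)
\begin{equation}\label{sys}
\begin{aligned}
dX={}&b(t,X,z)\,dt+\sum_{k=1}^d\sigma_k(t,X)\circ dW_k\\
&+\sum_{i=1}^m f_i(X)v_i\,dt+\sum_{j=1}^{\ell}g_j(X)\circ\big(z_j\,dW_{k(j)}\big).
\end{aligned}
\end{equation}
The vector fields $b$ and $\sigma_k$ are random and satisfy the local regularity hypothesis (H1) of Section 2, where the Stratonovich notation is also explained. The {\it drift fields} $f_i$ and the {\it diffusion fields} $g_j$ are smooth, deterministic and independent of time. Together they are the {\it control fields}, and either list may be empty. The {\it control} is $u=(v,z)$. Each $z_j$ multiplies a single component $W_{k(j)}$ of the noise, which is no restriction when $d=1$.

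A {\it target} is an $\cF_T$-measurable random variable $\xi$ with values in $M$. For $p>0$, let $\cU^p[0,T]$ be the set of progressively measurable $u$ such that
$$\E\Big[\Big(\int_0^T|v|\,dt\Big)^p+\Big(\int_0^T|z|^2dt\Big)^{p/2}\Big]<\infty .$$
We call \eqref{sys} {\it exactly controllable} by $\cU^p[0,T]$ if, for each initial state and each target $\xi$ with values in a compact set, some control in this class gives $X(T)=\xi$ almost surely.

\medskip

For the ordinary differential equation $\dot x=\sum_i f_i(x)v_i$, controllability is decided by Lie brackets. By the theorem of Chow \cite{Chow} and Rashevskii \cite{Rash}, any two points can be joined if the $f_i$ are {\it bracket generating}, that is, if they and their iterated brackets span every tangent space. For analytic fields this condition is also necessary (Nagano \cite{Nagano}). The books \cite{ABB,Jean} give an account of the theory.

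\medskip

A random target is harder to hit, since it may not be known before time $T$. Most of what is known concerns linear systems on $\R^n$,
\begin{equation}\label{lin}
dX=(AX+Bu)\,dt+\sum_{k=1}^d(C_kX+D_ku)\,dW_k .
\end{equation}
Peng \cite{Peng} found that square-integrable controls must act surjectively on the diffusion, and gave a rank criterion under that condition. Liu--Peng \cite{LiuPeng} treated time-varying coefficients. Approximate controllability was characterized by Buckdahn--Quincampoix--Tessitore \cite{BQT} and Goreac \cite{Goreac}. For constant coefficients and square-integrable controls, the classification was recently completed by L\"u--Wang \cite{LW1}. One of their conclusions is that exact controllability requires at least $nd+1$ scalar controls.

L\"u--Yong--Zhang \cite{LYZ} opened another route by writing any integrable $\cF_T$-measurable variable as the time integral of an adapted process. Building on this, Wang--Yang--Yong--Yu \cite{WYYY} introduced $L^p$-exact controllability with drift controls that are merely integrable in time, and our classes $\cU^p[0,T]$ are modelled on theirs. For $D=0$ they proved exact controllability when $B$ is uniformly surjective and, under some regularity, disproved it when $B$ is not surjective. They also treated surjective $D$, and left the intermediate ranks open. Mean-field versions are in Goreac--Li--Zhang \cite{GLZ}.

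Whenever arbitrary random targets are attained in these works, or in the infinite-dimensional results of \cite{LW2}, the controls span the whole state space in the drift or in the diffusion. The same is true of the martingales on manifolds with prescribed terminal value studied by Picard \cite{Picard1,Picard2}, Darling \cite{Darling} and Chen--Ye \cite{ChenYe}. Barbu--Tubaro \cite{BT} steer an SDE to a deterministic point with high probability. We know of no earlier criterion for hitting arbitrary random targets with an underactuated nonlinear system.

\medskip

We show that the condition of Chow and Rashevskii is such a criterion. Suppose that $M$ and the control fields are real analytic and satisfy the growth condition (H2), which holds for compact $M$ and for globally Lipschitz fields on $\R^n$. Then, for $0<p<1$,
\begin{equation}\label{main}
\begin{gathered}
\text{\eqref{sys} is exactly controllable by }\cU^p[0,T]\\
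\Longleftrightarrow\quad\{f_1,\dots,f_m,g_1,\dots,g_\ell\}\text{ is bracket generating.}
\end{gathered}
\end{equation}
The equivalence holds for every $p>0$ if $M$ is compact, if there is no diffusion control, or under the geometric condition (H3); see Theorem \ref{equiv}. Some such assumption is needed for $p\ge1$ (Remark \ref{limits}). The criterion does not involve $b$, $\sigma_k$, $d$ or $T$. Its sufficiency needs only smooth control fields with the $g_j$ complete, and extends to unbounded targets with an estimate of the cost (Theorem \ref{suff}).

Two consequences depart from the linear theory. First, there are systems on $\R^n$, for every $n$, in which two scalar drift controls hit every $L^p$ target (Example \ref{chained}). Second, on a compact manifold with analytic control fields, \eqref{sys} is exactly controllable by square-integrable controls if and only if the diffusion fields alone are bracket generating. Two scalar controls can again suffice (Example \ref{torus}).

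We also determine how the number of brackets affects the control. Let $M$ be compact, let there be no diffusion control, and let $s$ be the least length of brackets that span every tangent space. Then targets which are regular in the sense of \eqref{regular} can be hit by controls in $L^\alpha$ in time for all $\alpha<2s/(2s-1)$. For suitable noise, this fails at $\alpha=2s/(2s-1)$ even for a constant target (Theorem \ref{sharp}).

\medskip

Several ideas in the proofs are borrowed. Aiming at adapted approximations of the target on intervals that accumulate at $T$, by means of Brownian motions run at high speed, goes back to Dudley \cite{Dudley}. The comparison with flows is the device of Doss \cite{Doss} and Sussmann \cite{Sussmann}. That winding lets martingales on a circle have different starting points and the same limit is in \cite{Picard1}. Targets that oscillate near $T$ were used in \cite{Peng,WYYY}. Our main tools are a pathwise inequality \eqref{key}, which bounds the cost of following chains of flows in the presence of uncontrolled noise, and a barrier function (Lemma \ref{barrier}), which replaces the adjoint equation.

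\medskip

Section 2 contains the hypotheses and definitions. Sufficiency of the bracket condition is proved in Section 3, and necessity in Section 4. Section 5 deals with the integrability of drift controls in time.

\section{Preliminaries}

Vector fields act on functions as derivations, and $e^{ah}$ denotes the flow of the field $h$. We write $\E_\tau$ and $\Pb_\tau$ for conditioning on $\cF_\tau$, and $K$ for a constant that may vary from one occurrence to the next. The following hypothesis is in force throughout.

\medskip

{\bf(H1)} The maps $b(t,\omega,x,z)\in T_xM$ and $\sigma_k(t,\omega,x)\in T_xM$ are jointly measurable, progressively in $(t,\omega)$. On each compact subset of a chart, $b/(1+|z|)$, $\sigma_k$ and $\partial_x\sigma_k$ are bounded and Lipschitz in $x$, uniformly in $(t,\omega,z)$.

\medskip

Nothing is assumed about $b$ and $\sigma_k$ at infinity, so the uncontrolled equation may explode. A {\it control} is a progressively measurable process $u=(v,z)$ with $\int_0^T(|v|+|z|^2)dt<\infty$ almost surely. Put
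$$g_k^z=\sum_{j:\,k(j)=k}z_jg_j,\qquad S_k=\sigma_k+g^z_k .$$
A continuous adapted process $X$ solves \eqref{sys} if, for all $\varphi\in C^\infty(M)$,
\begin{equation}\label{ito}
d\varphi(X)=\Big[b\varphi+\sum_iv_if_i\varphi+\frac12\sum_kS_k^2\varphi\Big](X)\,dt+\sum_kS_k\varphi(X)\,dW_k ,
\end{equation}
where $S_k^2\varphi$ is computed with $(t,\omega,z)$ frozen. By (H1), there is a unique solution up to an explosion time. We say that $u$ {\it steers $x$ to $\xi$} if the solution starting at $x$ exists on $[0,T]$ and $X(T)=\xi$ almost surely.

On $\R^n$ or a torus, the It\^o form of \eqref{ito} is
\begin{equation}\label{itoform}
dX=\Big[\tilde b(t,X,z)+\sum_iv_if_i+\frac12\sum_k(\nabla g_k^z)g_k^z\Big]dt+\sum_k(\sigma_k+g_k^z)\,dW_k .
\end{equation}
Here $\tilde b-b$ is affine in $z$, and $\tilde b$ satisfies the condition in (H1) exactly when $b$ does. The quadratic term vanishes when the $g_j$ are constant.

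For $\alpha\in[1,\infty)$, $\beta\in[2,\infty)$ and $p>0$, set
$$\|u\|_{\alpha,\beta}=\|v\|_{L^\alpha(0,T)}+\|z\|_{L^\beta(0,T)},\qquad
\U^{p,\alpha,\beta}[0,T]=\big\{u\;\big|\;\E\|u\|^p_{\alpha,\beta}<\infty\big\}.$$
Thus $\cU^p[0,T]=\U^{p,1,2}[0,T]$, and $\U^{2,2,2}[0,T]$ is the usual space of square-integrable controls.

\begin{definition}
System \eqref{sys} is {\it exactly controllable} by a class $\U$ if, for every $x\in M$ and every target $\xi$ with values in a compact set, some $u\in\U$ steers $x$ to $\xi$. It is {\it exactly terminal controllable} by $\U$ if every such target is reached in this way from at least one $x$.
\end{definition}

A {\it chain} from $x$ to $y$ is a sequence $x=x_0,\dots,x_N=y$ with $x_i=e^{a_ih_i}x_{i-1}$, where $0<a_i\le1$ and $h_i$ or $-h_i$ is a control field. Its length is $\sum a_i$. Let $\rho(x,y)$ be the infimum of the lengths of such chains, and $B(x,\e)$ the open $\rho$-ball. We use the theorem of Chow and Rashevskii in the following form (see \cite[Chapter 1]{Jean} or \cite[Chapter 3]{ABB}).

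\begin{proposition}\label{chow}
If the control fields are bracket generating, then $\rho$ is a finite metric that induces the topology of $M$.
\end{proposition}

Two further hypotheses will be used where stated.

\medskip

{\bf(H2)} There is a smooth proper function $V:M\to[0,\infty)$ such that $hV$ and $hh'V$ are bounded for all control fields $h,h'$.

\medskip

{\bf(H3)} The fields $g_j$ are complete, and there are $L>0$ and $\theta\in[0,1)$ such that
\begin{equation}\label{short}
\rho(x,e^{Lg_j}x)\le\theta L,\qquad x\in M,\quad 1\le j\le\ell .
\end{equation}

Hypothesis (H2) implies that the control fields are complete. It holds for compact $M$, and for globally Lipschitz fields on $\R^n$ with $V=\log(1+|x|^2)$.

For complete fields, \eqref{short} is always true with $\theta=1$. So (H3) asks that long flow lines of the $g_j$ be uniformly non-minimizing. It is vacuous when $\ell=0$. It holds when the flows of the $g_j$ have a common period. It also holds when $M$ is compact and the control fields are bracket generating, since then $\rho$ is bounded.

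\section{Exact Controllability}

In this section the control fields are bracket generating and the $g_j$ are complete. We fix $L>0$, taking the value in (H3) if that hypothesis holds.

\subsection{Fast motion along the control fields}

Let $h$ be one of $\pm f_i$, $\pm g_j$, and let $x\in M$ and $0<a\le1$ be such that $e^{ah}x$ is defined. Let $\e>0$, let $\tau$ be a stopping time, and let $\lambda\ge1$ be an $\cF_\tau$-measurable integer with $\tau+1/\lambda\le T$. Starting at time $\tau$, we set all controls but one to zero:
\begin{itemize}
\item if $h=\pm f_i$, take $v_i=\pm\lambda$, and put $\eta(t)=\lambda(t-\tau)$ and $I=[0,a]$;
\item if $h=\pm g_j$, take $z_j=\pm\lambda$, and put $\eta(t)=\lambda[W_{k(j)}(t)-W_{k(j)}(\tau)]$ and $I=[-L,a]$.
\end{itemize}
We stop as soon as $\eta(t)\in\{a,-L\}$, or the {\it deviation} $\rho(X(t),e^{\eta(t)h}x)$ reaches $\e$, or $t=\tau+1/\lambda$. This is a {\it run} along $(x,h,a)$ with tolerance $\e$. If the final deviation is less than $\e$, the run is a {\it success} when $\eta=a$ and a {\it loss} when $\eta=-L$. Any other outcome is a {\it breakdown}.

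\begin{lemma}\label{run}
Given $(x,h,a)$ and any sufficiently small $\e$, there are an open set $U$ with $x\in U\subset B(x,\e)$ and a number $\lambda_0$ with the following property. If $X(\tau)\in U$ and $\lambda\ge\lambda_0$, then the solution exists throughout the run, and $\Pb_\tau(\text{breakdown})\le\e$.
\end{lemma}

\begin{proof}
For small $\e$, the closed $\e$-neighbourhood of the arc $\{e^{\eta h}x\mid\eta\in I\}$ is compact. Hence there is no explosion during the run.

Choose an open set $O\ni x$ on which $e^{\eta h}$ is defined for all $\eta$ near $I$, and such that $e^{\eta h}O\subset B(e^{\eta h}x,\e)$ for $\eta\in I$. Take $\varphi\in C_c^\infty(O)$ with $0\le\varphi\le1$ and $\varphi=1$ on an open set $U\ni x$. Define $\Psi(\eta,\cdot)=\varphi\circ e^{-\eta h}$ on $e^{\eta h}O$, and $\Psi(\eta,\cdot)=0$ elsewhere. Then $\Psi$ is smooth, has compact support in $I\times M$, and satisfies $\hat h\Psi=0$ for $\hat h=\partial_\eta+h$.

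The pair $(\eta,X)$ solves an equation of the form \eqref{ito} with $h$ replaced by $\hat h$. Since $\hat h\Psi=0$, the martingale part of $\Psi(\eta,X)$ is $\sum_k\int\sigma_k\Psi\,dW_k$. Its drift is $b\Psi+\frac12\sum_k\sigma_k^2\Psi$, with the extra term $\frac12\lambda\hat h\sigma_{k(j)}\Psi$ when $h=\pm g_j$.

By (H1), this drift is bounded by $K$ in a drift run, which lasts at most $1/\lambda$. It is bounded by $K\lambda$ in a diffusion run, whose conditional expected duration is at most $La/\lambda^2$. Now $\Psi(\eta,X)$ starts at $1$ and vanishes when the deviation is $\e$. So in both cases the deviation reaches $\e$ with conditional probability at most $K/\lambda$.

The only other breakdown is a diffusion run that lasts for the time $1/\lambda$. By Markov's inequality, this has conditional probability at most $L/\lambda$.
\end{proof}

We next measure the progress made by runs. Let $\theta\in[0,1]$ be any number for which \eqref{short} holds, and put $c=(1-\theta)/(L+1)$. Define $\chi(\eta)=\eta$ for a drift run and $\chi(\eta)=\eta+c\,\eta(\eta-a)$ for a diffusion run. On $I$,
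\begin{equation}\label{chi}
\chi(0)=0,\qquad\chi(a)=a,\qquad\chi(\eta)\le\eta+L,\qquad|\chi'|\le2 ,
\end{equation}
and for a diffusion run $\chi(-L)\le-\theta L$.

Consider a control made of runs and of periods with $u=0$. Let $G(t)$ be the sum of $\chi(\eta)$ over the runs begun by time $t$, each evaluated at $t$ or at its end, whichever comes first. It\^o's formula gives
\begin{equation}\label{G}
G(t)=\int_0^t|v|\,dr+N_\theta(t)+c\int_0^t|z|^2dr ,
\end{equation}
where $N_\theta$ is a continuous local martingale with $N_\theta(0)=0$ and
$$\langle N_\theta\rangle(t)\le4\int_0^t|z|^2dr,\qquad\langle N_1\rangle(t)=\int_0^t|z|^2dr .$$

\begin{lemma}\label{move}
Let $y\in M$, $\e>0$ and $t^*\le T$. Let $\tau<t^*$ be a stopping time, and suppose that $X(\tau)\ne y$. There is a finite succession of runs, independent of $\theta$, which starts at $\tau$ and ends at a stopping time $\tau'<t^*$, with the following properties.

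{\rm(i)} All runs but the last are successes. If the last is a success, then $\rho(X(\tau'),y)<\e$. It is a breakdown with conditional probability at most $\e$.

{\rm(ii)} For $t\in[\tau,\tau']$,
\begin{equation}\label{moveineq}
\rho(X(t),y)+G(t)-G(\tau)\le\rho(X(\tau),y)+3\e+L .
\end{equation}
At $t=\tau'$ the term $L$ can be omitted, unless the last run is a breakdown.
\end{lemma}

We call this a {\it move} towards $y$, with accuracy $\e$ and deadline $t^*$.

\begin{proof}
Fix $x\ne y$ and a chain $x_0,\dots,x_N$ from $x$ to $y$ of length less than $\rho(x,y)+\e$. Apply Lemma \ref{run} to $(x_{i-1},h_i,a_i)$ for $i=N,\dots,1$ in turn. This gives tolerances $\e_i\le\e/N$ and sets $U_i$, which we choose so that $B(x_i,\e_i)\subset U_{i+1}$ for $i<N$.

Suppose first that $X(\tau)\in U_1$. Take an $\cF_\tau$-measurable integer $\lambda$ that is large enough for all $N$ runs and satisfies $N/\lambda<t^*-\tau$. Make the runs in order, and stop after the first one that is not a success. Then (i) holds.

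Put $A_i=\sum_{j<i}a_j$. The length of the chain is less than $\rho(X(\tau),y)+2\e$. So during the $i$th run,
$$\rho(X(t),y)\le\e+(a_i-\eta(t))+\sum_{j>i}a_j\le\rho(X(\tau),y)+3\e-A_i-\eta(t),$$
while $G(t)-G(\tau)=A_i+\chi(\eta(t))$. By \eqref{chi} this proves \eqref{moveineq}, and $L$ can be omitted after a success.

After a loss, \eqref{short} and the symmetry of $\rho$ give
$$\rho(X(\tau'),y)\le\e+\theta L+\sum_{j\ge i}a_j\le\rho(X(\tau),y)+3\e-A_i-\chi(-L).$$
So $L$ can be omitted in this case too.

In general, cover $M\setminus\{y\}$ by countably many of the sets $U_1$, and use the first one that contains $X(\tau)$.
\end{proof}

\begin{lemma}\label{wait}
For $y\in M$ and all sufficiently small $\e>0$, there is a $\delta>0$ with the following property. Suppose that $\rho(X(\tau),y)\le\e$ and that $u=0$ after the stopping time $\tau$. Then the solution exists until $\rho(X,y)$ reaches $2\e$ or the time is $T$. The level $2\e$ is reached within time $\delta$ with conditional probability at most $1/2$.
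\end{lemma}

\begin{proof}
For small $\e$, the closed ball of radius $2\e$ about $y$ is compact. Take $\varphi\in C_c^\infty(B(y,2\e))$ with values in $[0,1]$ and equal to $1$ on the closed ball of radius $\e$. By \eqref{ito} and (H1), the probability in question is at most $K\delta$.
\end{proof}

\subsection{Sufficiency of the bracket condition}

\begin{theorem}\label{suff}
Let {\rm(H1)} hold, let the control fields be bracket generating, and let the $g_j$ be complete. Fix $x\in M$. For every target $\xi$ there is a control $u$ which steers $x$ to $\xi$ and has at most one nonzero component at any time. It satisfies the following estimates, with constants independent of $\xi$.

{\rm(i)} For every $p\in(0,1)$,
\begin{equation}\label{Lp}
\E\Big[\|u\|_{1,2}^p+\sup_{t\le T}\rho(x,X(t))^p\Big]\le K_p\big(1+\E\rho(x,\xi)^p\big).
\end{equation}

{\rm(ii)} If {\rm(H3)} holds and $c=(1-\theta)/(L+1)$, then there are constants $\gamma,K>0$ and a random variable $\Gamma\ge0$ with $\E e^{\gamma\Gamma}\le K$ such that
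\begin{equation}\label{exp}
\begin{gathered}
\int_0^T|v|\,dt+\frac c2\int_0^T|z|^2dt\le\rho(x,\xi)+\Gamma,\\
\sup_{t\le T}\rho(x,X(t))\le2\rho(x,\xi)+\Gamma .
\end{gathered}
\end{equation}
In particular, \eqref{Lp} then holds for every $p>0$.
\end{theorem}

\begin{proof}
{\it Step 1. Approximation of the target.} Choose compact sets $M_1\subset M_2\subset\cdots$ with union $M$. Choose finite sets $\{x\}=Y_0\subset Y_1\subset\cdots$ and Borel maps $q_k:M\to Y_k$ such that $q_0\equiv x$ and, for $k\ge1$,
$$\rho(q_k(y),y)\le2^{-k}\quad\text{on }M_k,\qquad q_k=x\quad\text{off }M_k .$$
Let $R_k$ be the diameter of $Y_k$. For $k\ge0$, let $\e_k\le2^{-k}$ and $\delta_k$ be as in Lemma \ref{wait} for all $y\in Y_k$. None of these objects depends on $\xi$.

Since $\cF_T=\bigvee_{t<T}\cF_t$, there are times $0<t_1<t_2<\cdots\uparrow T$ with $T-t_k\le\delta_k$, and $\cF_{t_k}$-measurable variables $\xi_k$ with values in $Y_k$, such that the events $E_k=\{\xi_k\ne q_k(\xi)\}$ satisfy
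$$\Pb(E_k)\le2^{-k}e^{-2(R_1+\dots+R_k)}.$$
Almost surely only finitely many $E_k$ occur, so $\xi_k\to\xi$. Put $\Delta=2\sum_{k\ge1}R_k\one_{E_k}$. Considering the last $E_k$ that occurs, we get
$$\E e^\Delta\le1+\sum_{k\ge1}\Pb(E_k)e^{2(R_1+\dots+R_k)}\le2 .$$
For any $y$, the sequence $q_k(y)$ equals $x$ until $y\in M_k$, and is within $2^{-k}$ of $y$ from then on. Hence $\sum_{k\ge1}\rho(q_{k-1}(y),q_k(y))\le\rho(x,y)+2$. With $\xi_0=x$, it follows that
\begin{equation}\label{D}
D:=\sum_{k\ge1}\rho(\xi_{k-1},\xi_k)\le\rho(x,\xi)+2+\Delta .
\end{equation}

Finally, fix an integer $k_0\ge T/\delta_0$ and divide $[0,t_1]$ into $k_0$ equal parts, with endpoints $0=t_{1-k_0}<\dots<t_0<t_1$. For $k\le0$ put $\xi_k=x$ and $\e_k=\e_0$. Then $\sum_k\e_k\le k_0+1$. We call $[t_k,t_{k+1})$ {\it stage} $k$.

\medskip

{\it Step 2. The control.} We proceed by steps $\nu=1,2,\dots$, starting at $\tau_1=0$. Suppose that step $\nu$ begins at a time $\tau_\nu$ in stage $k$.
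\begin{itemize}
\item If $\rho(X(\tau_\nu),\xi_k)>\e_k$, make a move towards $\xi_k$ with accuracy $\min\{2^{-\nu},\e_k\}$ and deadline $t_{k+1}$.
\item Otherwise {\it wait}: take $u=0$ until $\rho(X,\xi_k)=2\e_k$ or $t=t_{k+1}$.
\end{itemize}
The pair $(k,\xi_k)$ is $\cF_{\tau_\nu}$-measurable and has countably many values, so the lemmas apply. The step ends at a stopping time $\tau_{\nu+1}<T$. This defines a progressively measurable $u$, and the solution $X$, on $[0,\tau_\infty)$, where $\tau_\infty=\lim\tau_\nu$.

Let $J$ be the total number of breakdowns, and $I_k$ the number of waiting steps in stage $k$. Lemma \ref{move}(i) gives
$$\E e^J\le\prod_{\nu\ge1}\big(1+(e-1)2^{-\nu}\big)<\infty .$$
By Lemma \ref{wait}, each waiting step ends its stage with conditional probability at least $1/2$. So $\Pb(I_k>i)\le2^{-i}$, and $\E e^{I_k/2}$ is bounded by an absolute constant. By convexity of the exponential, $\E\exp\big(\sum_k\e_kI_k/(2k_0+2)\big)$ is bounded as well. Put
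$$\Lambda=D+3+L(1+J)+2\sum_k\e_kI_k .$$
In view of \eqref{D},
\begin{equation}\label{Lam}
\Lambda\le\rho(x,\xi)+\Gamma_1,\qquad\E e^{\gamma_1\Gamma_1}\le K,
\end{equation}
for a random variable $\Gamma_1\ge0$ and constants $\gamma_1,K>0$ independent of $\xi$.

\medskip

{\it Step 3. The basic inequality.} For $t$ in stage $k$, consider the quantity $\rho(X(t),\xi_k)+G(t)$, which vanishes at $t=0$. It can increase in three ways.
\begin{itemize}
\item A completed move at step $\nu$ raises it by at most $3\cdot2^{-\nu}$, plus $L$ in case of a breakdown. A move in progress raises it by at most $3\cdot2^{-\nu}+L$.
\item A waiting step raises it by at most $2\e_k$.
\item Passing to stage $k+1$ raises it by at most $\rho(\xi_k,\xi_{k+1})$.
\end{itemize}
Adding up and using \eqref{G}, we obtain, for $t<\tau_\infty$ in stage $k$,
\begin{equation}\label{key}
\rho(X(t),\xi_k)+\int_0^t|v|\,dr+N_\theta(t)+c\int_0^t|z|^2dr\le\Lambda .
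\end{equation}
The control does not depend on $\theta$. So \eqref{key} holds for every $\theta$ allowed by \eqref{short}, and in particular for $\theta=1$, $c=0$.

\medskip

{\it Step 4. The target is hit.} By \eqref{key}, the continuous local martingale $N_1$ on $[0,\tau_\infty)$ is bounded above by $\Lambda<\infty$. Being a time-changed Brownian motion \cite[Chapter V]{RY}, it has finite total quadratic variation and converges as $t\uparrow\tau_\infty$. Using \eqref{key} again, we find that $\int_0^{\tau_\infty}(|v|+|z|^2)dr<\infty$ almost surely.

During a run that ends in a loss, $N_1$ falls by $L$. So there are finitely many losses. There are also finitely many breakdowns, and finitely many waiting steps in each stage. A move whose last run is a success is followed by a waiting step. Therefore each stage contains finitely many steps, and $\tau_\infty=T$.

Every stage ends with a waiting step, so $\rho(X(t_{k+1}),\xi_k)\le2\e_k$ and $X(t_k)\to\xi$. For $\varphi\in C_c^\infty(M)$, the drift in \eqref{ito} and the squares of the diffusion coefficients are bounded by $K(1+|v|+|z|^2)$. Hence $\varphi(X(t))$ converges almost surely as $t\uparrow T$, and its limit is $\varphi(\xi)$. Applying this to a countable family of cut-off functions whose supports form a neighbourhood basis, we get $X(t)\to\xi$. Thus $u$ steers $x$ to $\xi$.

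\medskip

{\it Step 5. The estimates.} For (i), we use a one-sided maximal inequality of Burkholder \cite{Burk}, whose proof is short. Stop $N_1$ at the time $S$ when it leaves $(-\lambda,\lambda)$, or at $T$. Since $\E N_1(S)=0$ and $N_1\le\Lambda$,
$$\lambda\,\Pb\big(\sup_t|N_1(t)|>\lambda\big)\le\E|N_1(S)|=2\,\E N_1(S)^+\le2\,\E(\Lambda\wedge\lambda).$$
Multiplying by $p\lambda^{p-2}$ and integrating in $\lambda$ gives
$$\E\sup_t|N_1(t)|^p\le\frac2{1-p}\,\E\Lambda^p,\qquad0<p<1 .$$
The Burkholder--Davis--Gundy inequality now bounds $\E(\int_0^T|z|^2dt)^{p/2}$. The other terms of \eqref{Lp} are bounded by \eqref{key}, \eqref{Lam} and $\rho(x,\xi_k)\le D\le\Lambda$.

For (ii), take $\theta<1$ from (H3), so that $c>0$, and put
$$\Gamma_2=\sup_{t\le T}\Big[-N_\theta(t)-\frac c8\langle N_\theta\rangle(t)\Big].$$
The maximal inequality for the stochastic exponential of $-cN_\theta/4$ gives $\Pb(\Gamma_2>\lambda)\le e^{-c\lambda/4}$. Since $\langle N_\theta\rangle\le4\int|z|^2$, inequality \eqref{key} yields
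$$\rho(X(t),\xi_k)+\int_0^t|v|\,dr+\frac c2\int_0^t|z|^2dr\le\Lambda+\Gamma_2 .$$
This proves \eqref{exp} with $\Gamma=2\Gamma_1+\Gamma_2$.
\end{proof}

Let us compare this with the linear case. If $D=0$ in \eqref{lin}, $A$ and the $C_k$ are bounded and progressively measurable, and $BB^\top\ge\delta I$, we may take $v=Bu$ as the control. Theorem \ref{suff}(ii) then reaches every $L^p$ target with $Bu\in L^p(\Omega;L^1(0,T))$. This is \cite[Theorem 3.2]{WYYY} without its loss in the exponent. The next examples have far fewer controls than states.

\begin{example}\label{chained}
On $\R^n$, $n\ge3$, take $\ell=0$ and
$$f_1=\partial_1+x_2\partial_3+\dots+x_{n-1}\partial_n,\qquad f_2=\partial_2 .$$
Since $[\partial_j,f_1]=\partial_{j+1}$ for $2\le j<n$, these fields are bracket generating. They are homogeneous under the dilations with weights $1,1,2,\dots,n-1$. Together with the continuity of $\rho$, this gives $\rho(0,y)\le K(1+|y|)$. Hence, for any $b,\sigma_k$ satisfying (H1) and any $p>0$, every $\xi\in L^p(\Omega;\R^n)$ that is $\cF_T$-measurable can be hit from every initial state by two scalar controls in $\cU^p[0,T]$.
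\end{example}

\begin{example}\label{torus}
On the torus $(\R/2\pi\mathbb Z)^n$, $n\ge2$, consider the It\^o system
$$dX_1=z_1\,dW_1,\qquad dX_j=z_2\cos(jX_1)\,dW_1,\quad2\le j\le n .$$
Here $g_1=\partial_1$ and $g_2=\sum_{j\ge2}\cos(jx_1)\partial_j$. Bracketing with $g_1$ differentiates in $x_1$. The functions $\cos(jx_1)$ are analytic and linearly independent, so the fields are bracket generating. The quadratic term in \eqref{itoform} vanishes when $z_1z_2=0$, which is the case for the control in Theorem \ref{suff}.

Thus every target can be hit with $\int_0^T|z|^2dt$ having an exponential moment. This includes targets that depend on $W_2,\dots,W_d$, and it remains true if any drift and noise satisfying (H1) are added.
\end{example}

\begin{remark}\label{limits}
For $dX=z\,dW_1$ on $\R$, the bracket condition holds and (H3) fails. Controls in $\cU^1[0,T]$ preserve the mean, so Theorem \ref{suff}(i) does not extend to $p=1$.

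It also matters that each control multiplies one Brownian motion. On the two-dimensional torus, the solution of $dX_1=z\,dW_1$, $dX_2=z\,dW_2$ is a time-changed planar Brownian motion. It almost surely misses any given point other than $X(0)$, although $\partial_1$ and $\partial_2$ span the tangent space.
\end{remark}

\section{Necessity of the Bracket Condition}

Fix $\alpha\ge1$ and $\beta\ge2$. Let $\cH^{\alpha,\beta}$ be the family that contains the drift fields if and only if $\alpha=1$, and the diffusion fields if and only if $\beta=2$. We show that only these fields help in hitting arbitrary targets. For a smooth function $\psi$ and an open set $O$, put
$$[\psi]_O=\sup_O\ \max_{h,h'\in\cH^{\alpha,\beta}}\big(|h\psi|+|hh'\psi|\big),$$
with $[\psi]_O=0$ if the family is empty.

\begin{lemma}\label{slow}
Let {\rm(H1)} hold. There are constants $K,\mu>0$, and a constant $K_\psi$ for each $\psi\in C_c^\infty(M)$, such that the following is true. Let $X$ solve \eqref{sys} on $[0,T]$ with control $u$, let $O$ be open, and let $R\ge1$ and $t<T$. Put $E=\{\|u\|_{\alpha,\beta}<R,\ X([t,T])\subset O\}$. Then
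$$\E\big[|\psi(X(T))-\psi(X(t))|\one_E\big]\le KR^2[\psi]_O+K_\psi R^2(T-t)^\mu .$$
\end{lemma}

\begin{proof}
Let $S\le T$ be the first time after $t$ at which $X\notin O$ or the norm of $u$ on $[t,\cdot\,]$ reaches $R$, with $S=T$ if there is none. On $E$ we have $S=T$. With $\delta=T-t$, H\"older's inequality gives
$$\int_t^S|v|\,dr\le R\delta^{1-1/\alpha},\qquad\int_t^S|z|\,dr\le R\delta^{1-1/\beta},\qquad\int_t^S|z|^2dr\le R^2\delta^{1-2/\beta}.$$
Integrate \eqref{ito} over $[t,S]$ and estimate each term in $L^1(\Omega)$.
\begin{itemize}
\item The terms containing $b$ or some $\sigma_k$ contribute at most $K_\psi R\,\delta^{1/2}$.
\item The terms $v_if_i\psi$ contribute at most $KR[\psi]_O$ if $\alpha=1$, and $K_\psi R\,\delta^{1-1/\alpha}$ otherwise.
\item The terms $(g_k^z)^2\psi\,dt$ and $g_k^z\psi\,dW_k$ contribute at most $KR^2[\psi]_O$ if $\beta=2$, and $K_\psi R^2\delta^{1/2-1/\beta}$ otherwise.
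\end{itemize}
We take for $\mu$ the smallest exponent of $\delta$ that occurs.
\end{proof}

\subsection{The case of failure on an open set}

\begin{theorem}\label{open}
Let {\rm(H1)} hold. Suppose that $\cH^{\alpha,\beta}$ fails to be bracket generating at every point of a nonempty open set. Then there is a target with values in a compact set that cannot be reached, from any initial state, by a control with $\|u\|_{\alpha,\beta}<\infty$ almost surely.
\end{theorem}

\begin{proof}
In the open set, choose a point where the span of the brackets has maximal dimension. This dimension is less than $n$ and is constant nearby. By the Frobenius theorem, there is a chart in which all fields of $\cH^{\alpha,\beta}$ annihilate the coordinate $x_n$. After rescaling, the chart contains the closure of the unit ball $O$. Choose $\psi\in C_c^\infty(M)$ equal to $x_n$ on $O$. Then $[\psi]_O=0$.

Put $t_k=T(1-2^{-k^2})$ and $\zeta_k=\operatorname{sgn}[W_1(t_{k+1})-W_1(t_k)]$, and define
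$$\xi=\Big(0,\dots,0,\sum_{k\ge1}4^{-k}\zeta_k\Big)\in O .$$
Suppose that $X(T)=\xi$. The difference $\psi(\xi)-\psi(X(t_k))$ is the sum of an $\cF_{t_k}$-measurable variable, of $4^{-k}\zeta_k$, and of a remainder bounded by $4^{-k}/3$. Since $\zeta_k$ is symmetric and independent of $\cF_{t_k}$, the difference is at least $\frac23\,4^{-k}$ in absolute value with probability at least $1/2$.

By continuity of $X$, we can fix $R$ so that the event $E$ in Lemma \ref{slow}, with $t=t_k$, has probability at least $3/4$ for all large $k$. The lemma then gives $\frac16\,4^{-k}\le K2^{-\mu k^2}$, which is false for large $k$.
\end{proof}

\subsection{The case of analytic control fields}

For analytic fields, we show that failure of the bracket condition at a single point is enough.

\begin{lemma}\label{barrier}
Let $M$ and the control fields be real analytic, and let {\rm(H2)} hold. Suppose that $\cH^{\alpha,\beta}$ is bracket generating at $x_1$ but not at $x_0$. Then for each $\e>0$ there is a $\psi\in C_c^\infty(M)$ with
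$$0\le\psi\le1,\qquad\psi(x_0)=1,\qquad\psi(x_1)\le\tfrac12,\qquad[\psi]_M\le\e .$$
\end{lemma}

\begin{proof}
Let $\kappa:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\zeta=\kappa(V/R)$. By (H2), $\zeta$ has compact support and $[\zeta]_M\le K/R$. Fix $R$ so large that $\zeta(x_0)=\zeta(x_1)=1$ and $[\zeta]_M\le\min\{1,\e/4\}$.

The ring of germs of analytic functions at a point is Noetherian. So each point has a neighbourhood and an integer $s$ such that, on this neighbourhood, the brackets of length $s+1$ of fields in $\cH^{\alpha,\beta}$ are combinations of those of length at most $s$, with analytic coefficients. By the Leibniz rule and induction, the same is true there of all brackets. Cover $\operatorname{supp}\zeta$ by finitely many such neighbourhoods, take the largest $s$, and list the brackets of length at most $s$ as $Z_1,\dots,Z_N$.

Let $\operatorname{vol}$ be the volume form of a Riemannian metric, which is defined locally up to sign. For $I\in\{1,\dots,N\}^n$, put
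$$m_I=\operatorname{vol}(Z_{i_1},\dots,Z_{i_n}),\qquad F=\sum_Im_I^2 .$$
Then $F$ is smooth on $M$, $F(x_0)=0$ and $F(x_1)>0$. For $h\in\cH^{\alpha,\beta}$,
$$hm_I=(\operatorname{div}h)\,m_I+\sum_{r=1}^n\operatorname{vol}\big(Z_{i_1},\dots,[h,Z_{i_r}],\dots,Z_{i_n}\big).$$
Near each point of $\operatorname{supp}\zeta$, therefore, $hm_I$ and $hh'm_I$ are combinations of the $m_J$ with smooth coefficients. By compactness,
$$|hF|+|hh'F|\le KF\qquad\text{on }\operatorname{supp}\zeta .$$

For $a\in(0,1)$ and $\lambda>0$, put $\phi=(1+F/\lambda)^{-a}$. Then
$$h\phi=-a\phi\,\frac{hF}{\lambda+F},\qquad hh'\phi=a(a+1)\phi\,\frac{hF\cdot h'F}{(\lambda+F)^2}-a\phi\,\frac{hh'F}{\lambda+F}.$$
On $\operatorname{supp}\zeta$ these are bounded by $Ka$, uniformly in $\lambda$. Choose $a$ so small that $\psi=\zeta\phi$ satisfies $[\psi]_M\le\e$ for all $\lambda$. Then choose $\lambda$ so small that $\phi(x_1)\le1/2$.
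\end{proof}

\begin{theorem}\label{point}
Under {\rm(H1)} and the assumptions of Lemma \ref{barrier}, there is a target with values in $\{x_0,x_1\}$ that cannot be reached, from any initial state, by a control in $\U^{p,\alpha,\beta}[0,T]$ for any $p>0$.
\end{theorem}

\begin{proof}
For $k\ge1$, put $R_k=2^{k^2}$. With the constants of Lemma \ref{slow}, choose $\psi_k$ from Lemma \ref{barrier}, and then $t_k\in(T/2,T)$, such that
$$KR_k^2[\psi_k]_M\le4^{-k},\qquad K_{\psi_k}R_k^2(T-t_k)^\mu\le4^{-k}.$$
Take disjoint events $A_k\in\cF_{T/2}$ with $\Pb(A_k)=2^{-k}$. Let $\xi=x_1$ on $\bigcup_k\big(A_k\cap\{W_1(T)>W_1(t_k)\}\big)$, and $\xi=x_0$ elsewhere.

Suppose that $X(T)=\xi$ with $\E\|u\|_{\alpha,\beta}^p<\infty$. On $A_k$, given $\cF_{t_k}$, the variable $\psi_k(\xi)$ takes two values at least $1/2$ apart, each with probability $1/2$. Since $0\le\psi_k\le1$, Lemma \ref{slow} with $O=M$ gives
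$$\tfrac14\,2^{-k}\le\E|\psi_k(\xi)-\psi_k(X(t_k))|\le2\cdot4^{-k}+2^{-pk^2}\,\E\|u\|_{\alpha,\beta}^p .$$
This is false for large $k$.
\end{proof}

We can now state the criterion in full.

\begin{theorem}\label{equiv}
Let $M$ and the control fields be real analytic, and let {\rm(H1)} and {\rm(H2)} hold. Let $\alpha\ge1$, $\beta\ge2$ and $p>0$. Assume at least one of the following:

{\rm(a)} $p<1$;

{\rm(b)} $M$ is compact;

{\rm(c)} $\cH^{\alpha,\beta}$ contains no diffusion field;

{\rm(d)} {\rm(H3)} holds when the control fields are restricted to $\cH^{\alpha,\beta}$.

\noindent Then these statements are equivalent:

{\rm(i)} System \eqref{sys} is exactly controllable by $\U^{p,\alpha,\beta}[0,T]$;

{\rm(ii)} System \eqref{sys} is exactly terminal controllable by $\U^{p,\alpha,\beta}[0,T]$;

{\rm(iii)} The family $\cH^{\alpha,\beta}$ is bracket generating on $M$.

\noindent The implications {\rm(i)}$\Rightarrow${\rm(ii)}$\Rightarrow${\rm(iii)} need none of {\rm(a)--(d)}.
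\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). If the bracket condition fails everywhere, Theorem \ref{open} contradicts (ii). If it fails at one point and holds at another, Theorem \ref{point} does.

(iii)$\Rightarrow$(i). Set to zero the controls whose fields are not in $\cH^{\alpha,\beta}$. Then $\|u\|_{\alpha,\beta}=\|u\|_{1,2}$. The remaining fields are complete by (H2). For a target with values in a compact set, $\rho(x,\xi)$ is bounded by Proposition \ref{chow}. In case (a), apply Theorem \ref{suff}(i). In the other cases (H3) holds, and we apply Theorem \ref{suff}(ii).
\end{proof}

The choice $(\alpha,\beta)=(1,2)$ gives \eqref{main}. The choice $p=\alpha=\beta=2$ with $M$ compact gives the criterion for square-integrable controls stated in the introduction.

\begin{example}
Consider a vehicle on $M=\R^2\times\mathbb S^1$, with heading $\vartheta$, drift field $f_1=\cos\vartheta\,\partial_1+\sin\vartheta\,\partial_2$ and diffusion field $g_1=\partial_\vartheta$. The pair is bracket generating, (H2) holds with $V=\log(1+x_1^2+x_2^2)$, and (H3) holds with $L=2\pi$ and $\theta=0$. So the system is exactly controllable by every $\cU^p[0,T]$. Neither field is bracket generating alone. Hence exact controllability is lost if $v$ is required to be in $L^\alpha$ in time with $\alpha>1$, or $z$ in $L^\beta$ with $\beta>2$.
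\end{example}

\begin{example}
Consider \eqref{lin} with $d=1$, constant $B$ and $D=D_1$, and bounded progressively measurable $A$ and $C_1$. Splitting the control along $\ker D$ and its orthogonal complement gives a system \eqref{sys} with constant control fields. For $p<1$, it is exactly controllable by $\cU^p[0,T]$ if and only if $B\ker D+\operatorname{Im}D=\R^n$. For $p\ge1$ this condition remains necessary. With $\alpha=\beta=2$, we recover Peng's necessary condition $\operatorname{rank}D=n$.
\end{example}

\section{Integrability of Drift Controls in Time}

By Theorem \ref{open}, a system with $\ell=0$ cannot hit all targets with controls that are in $L^\alpha$ in time, for any $\alpha>1$. For regular targets the situation is better, and the limit is set by the length of the brackets.

In this section $\ell=0$, $M$ is a compact submanifold of some Euclidean space, and the smooth fields $f_i$ are bracket generating. Let $\Delta^j(x)$ be the span at $x$ of their brackets of length at most $j$, with $\Delta^0(x)=\{0\}$. Let $s$ be the least integer such that $\Delta^s(x)=T_xM$ for all $x$. Let $\rho_0(x,y)$ be the infimum of $\int|v|\,dt$ over the solutions of
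\begin{equation}\label{ode}
\dot{\bar x}=\sum_if_i(\bar x)v_i
\end{equation}
that join $x$ to $y$. We use two facts from sub-Riemannian geometry.
\begin{itemize}
\item[(F1)] $\rho_0(x,y)\le K|x-y|^{1/s}$ on $M$ (Nagel--Stein--Wainger \cite{NSW}).
\item[(F2)] If $w\in T_{x_0}M\setminus\Delta^{s-1}(x_0)$, there is a $\psi\in C^\infty(M)$ with $\psi(x_0)=0$, $d\psi(w)\ne0$ and $|f_i\psi(x)|\le K\rho_0(x_0,x)^{s-1}$ on $M$. Near $x_0$, it is a privileged coordinate of weight $s$ (Bella\"iche \cite{Bell}; see also \cite[Chapter 2]{Jean}).
\end{itemize}

A target $\xi$ is {\it regular} if for every $t<T$ there is an $\cF_t$-measurable $\xi_t$, with values in $M$, such that
\begin{equation}\label{regular}
\E|\xi-\xi_t|^2\le K(T-t),
\end{equation}
with $K$ independent of $t$. Constants and Lipschitz functions of $W(T)$ are regular.

\begin{theorem}\label{sharp}
In the above setting, let {\rm(H1)} hold and put $\alpha_*=2s/(2s-1)$.

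{\rm(i)} Every initial state can be steered to every regular target by a control with $\E\int_0^T|v|^\alpha dt<\infty$ for all $\alpha\in[1,\alpha_*)$.

{\rm(ii)} Suppose that the $\sigma_k$ are deterministic and independent of time, and that $\sigma_k(x_0)\notin\Delta^{s-1}(x_0)$ for some $k$ and some $x_0\in M$. If $\int_0^T|v|^{\alpha_*}dt<\infty$ almost surely, then $\Pb(X(T)=x_0)=0$, whatever the initial state.
\end{theorem}

\begin{proof}
Since $M$ is compact, solutions do not explode. Applying \eqref{ito} to the Euclidean coordinates gives
$$dX=\sum_if_i(X)v_i\,dt+dQ,$$
where $Q$ is an It\^o process with bounded coefficients. Hence
\begin{equation}\label{Q}
\E\sup_{t\le r\le t'}|Q(r)-Q(t)|^2\le K(t'-t).
\end{equation}

(i) Put $t_j=T(1-2^{-j})$ for $j\ge0$, and let $Y_j$ be a finite $2^{-j/2}$-net of $M$. At time $t_j$, let $x_j$ and $y_j$ be points of $Y_j$ nearest to $X(t_j)$ and to $\xi_{t_j}$. By (F1), on $[t_j,t_{j+1}]$ we can steer \eqref{ode} from $x_j$ to $y_j$ with
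$$|v|\le K2^j|x_j-y_j|^{1/s}.$$
There are finitely many pairs $(x_j,y_j)$, so this control can be chosen $\cF_{t_j}$-measurable. We use it in \eqref{sys}.

The integral of $|v|$ over the interval is bounded by a constant. So Gronwall's inequality gives, pathwise,
$$|X(t_{j+1})-y_j|\le K\Big(2^{-j/2}+\sup_{t_j\le r\le t_{j+1}}|Q(r)-Q(t_j)|\Big).$$
Together with \eqref{Q} and \eqref{regular}, this yields
$$\E|X(t_j)-\xi|^2\le K2^{-j},\qquad\E|x_j-y_j|^2\le K2^{-j}.$$
For $\alpha<\alpha_*$ we have $\alpha/s\le2$, and therefore
$$\E\int_0^T|v|^\alpha dt\le K\sum_j2^{j(\alpha-1)}\,\E|x_j-y_j|^{\alpha/s}\le K\sum_j2^{j(\alpha-1-\alpha/(2s))}<\infty .$$
In particular $v$ is a control, $X$ is continuous on $[0,T]$, and $X(T)=\xi$.

(ii) Let $E=\{X(T)=x_0\}$. By (F2), choose $\psi$ so that the numbers $c_k=\sigma_k\psi(x_0)$ are not all zero. We let $\delta=T-t\to0$, and write $O_\Pb$ and $o_\Pb$ for orders of magnitude in probability on $E$. Since $1-1/\alpha_*=1/(2s)$, H\"older's inequality gives
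$$\lambda(t):=\int_t^T|v|\,dr\le\delta^{1/(2s)}\Big(\int_t^T|v|^{\alpha_*}dr\Big)^{1/\alpha_*}=o(\delta^{1/(2s)})\quad\text{a.s.}$$

For each $\omega$, let $\bar x$ solve \eqref{ode} backwards from $\bar x(T)=x_0$. Then $\rho_0(x_0,\bar x(r))\le\lambda(t)$ on $[t,T]$. On $E$, Gronwall's inequality and \eqref{Q} give $\sup_{[t,T]}|X-\bar x|=O_\Pb(\sqrt\delta)$. By (F2) and the Lipschitz continuity of $f_i\psi$,
$$\Big|\int_t^T\sum_iv_if_i\psi(X)\,dr\Big|\le K\lambda(t)\big[\lambda(t)^{s-1}+O_\Pb(\sqrt\delta)\big]=o_\Pb(\sqrt\delta).$$
By the It\^o isometry and the continuity of $X$,
$$\int_t^T\sigma_k\psi(X)\,dW_k=\sigma_k\psi(X(t))\,[W_k(T)-W_k(t)]+o_\Pb(\sqrt\delta),$$
and $\sigma_k\psi(X(t))\to c_k$ on $E$. The remaining terms of \eqref{ito} contribute $O(\delta)$. Since $\psi(x_0)=0$, we conclude that
$$H(t):=\psi(X(t))+\sum_kc_k[W_k(T)-W_k(t)]=o_\Pb(\sqrt\delta)\quad\text{on }E .$$
Given $\cF_t$, the variable $H(t)$ is Gaussian with variance $\delta\sum c_k^2>0$. Hence $\Pb(|H(t)|\le\e\sqrt\delta)\le K\e$ for all $t$ and $\e$. Letting $t\to T$ and then $\e\to0$, we get $\Pb(E)=0$.
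\end{proof}

By the definition of $s$, there is always a point where $\Delta^{s-1}$ is a proper subspace, so noise as in (ii) always exists. For $s=1$ the threshold is $\alpha_*=2$, in agreement with the results on $dX=v\,dt$ in \cite[Theorem 1.3]{LYZ}. For $s\ge2$ it is at most $4/3$.

Two cases are not covered by Theorem \ref{equiv}. One is $p\ge1$ with diffusion controls on a noncompact manifold where (H3) fails, which includes linear systems whose controllability depends on the drift. The other is that of a control multiplying several Brownian motions. By Remark \ref{limits}, the bracket condition is not sufficient in either case.

\begin{thebibliography}{99}

\bibitem{ABB} A.~Agrachev, D.~Barilari and U.~Boscain, {\it A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2020.

\bibitem{BT} V.~Barbu and L.~Tubaro, Exact controllability of stochastic differential equations with multiplicative noise, arXiv:1711.01139.

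\bibitem{Bell} A.~Bella\"iche, The tangent space in sub-Riemannian geometry, in {\it Sub-Riemannian Geometry}, Progr. Math. 144, Birkh\"auser, 1996, 1--78.

\bibitem{BQT} R.~Buckdahn, M.~Quincampoix and G.~Tessitore, A characterization of approximately controllable linear stochastic differential equations, in {\it Stochastic Partial Differential Equations and Applications VII}, Chapman \& Hall/CRC, 2006, 53--60.

\bibitem{Burk} D.~L.~Burkholder, One-sided maximal functions and $H^p$, {\it J. Funct. Anal.} 18 (1975), 429--454.

\bibitem{ChenYe} X.~Chen and W.~Ye, A study of backward stochastic differential equation on a Riemannian manifold, arXiv:2010.02465.

\bibitem{Chow} W.-L.~Chow, \"Uber Systeme von linearen partiellen Differentialgleichungen erster Ordnung, {\it Math. Ann.} 117 (1939), 98--105.

\bibitem{Darling} R.~W.~R.~Darling, Constructing gamma-martingales with prescribed limit, using backwards SDE, {\it Ann. Probab.} 23 (1995), 1234--1261.

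\bibitem{Doss} H.~Doss, Liens entre \'equations diff\'erentielles stochastiques et ordinaires, {\it Ann. Inst. H. Poincar\'e B} 13 (1977), 99--125.

\bibitem{Dudley} R.~M.~Dudley, Wiener functionals as It\^o integrals, {\it Ann. Probab.} 5 (1977), 140--141.

\bibitem{Goreac} D.~Goreac, A Kalman-type condition for stochastic approximate controllability, {\it C. R. Math. Acad. Sci. Paris} 346 (2008), 183--188.

\bibitem{GLZ} D.~Goreac, J.~Li and X.~Zhang, Controllability concepts for mean-field dynamics with reduced-rank coefficients, arXiv:2503.14278.

\bibitem{Jean} F.~Jean, {\it Control of Nonholonomic Systems: from Sub-Riemannian Geometry to Motion Planning}, Springer, 2014.

\bibitem{LiuPeng} F.~Liu and S.~Peng, On controllability for stochastic control systems when the coefficient is time-variant, {\it J. Syst. Sci. Complex.} 23 (2010), 270--278.

\bibitem{LW1} Q.~L\"u and Y.~Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

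\bibitem{LW2} Q.~L\"u and Y.~Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354.

\bibitem{LYZ} Q.~L\"u, J.~Yong and X.~Zhang, Representation of It\^o integrals by Lebesgue/Bochner integrals, {\it J. Eur. Math. Soc.} 14 (2012), 1795--1823.

\bibitem{Nagano} T.~Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, {\it J. Math. Soc. Japan} 18 (1966), 398--404.

\bibitem{NSW} A.~Nagel, E.~M.~Stein and S.~Wainger, Balls and metrics defined by vector fields I: Basic properties, {\it Acta Math.} 155 (1985), 103--147.

\bibitem{Peng} S.~Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, {\it Progr. Natur. Sci.} 4 (1994), 274--284.

\bibitem{Picard1} J.~Picard, Martingales sur le cercle, {\it S\'eminaire de Probabilit\'es} 23 (1989), 147--160.

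\bibitem{Picard2} J.~Picard, Martingales on Riemannian manifolds with prescribed limit, {\it J. Funct. Anal.} 99 (1991), 223--261.

\bibitem{Rash} P.~K.~Rashevskii, On the connectability of any two points of a totally nonholonomic space by an admissible line (in Russian), {\it Uch. Zap. Ped. Inst. im. Liebknechta} 2 (1938), 83--94.

\bibitem{RY} D.~Revuz and M.~Yor, {\it Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Sussmann} H.~J.~Sussmann, On the gap between deterministic and stochastic ordinary differential equations, {\it Ann. Probab.} 6 (1978), 19--41.

\bibitem{WYYY} Y.~Wang, D.~Yang, J.~Yong and Z.~Yu, Exact controllability of linear stochastic differential equations and related problems, {\it Math. Control Relat. Fields} 7 (2017), 305--345; arXiv:1603.07789.

\end{thebibliography}

\end{document}
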